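# THE LIMIT OF SPECTRAL STOCHASTIC FINITE-ELEMENT METHODS FOR CONSTRAINED OPTIMIZATION PROBLEMS WITH MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minima of the spectral approximation of a parametric optimization problem, in which the unknown is a polynomial of degree $K$ and the constraints are tested against polynomials of degree $L\ge K$, with $L/K\to1$. We assume independent parameters of Jacobi type, a coercive objective of quadratic growth, and globally Lipschitz constraints imposed up to a slowly vanishing tolerance. With countably many parameters and $L-K\to\infty$, the optimal values converge to the expected value of a Lagrangian dual whose multiplier is affine in the unknown. They therefore converge to the correct value exactly when this dual has no gap almost surely. For $L=K$ the same quantity is an upper bound, and it is the limit under additional conditions. The proof shows that any two uncorrelated, finitely valued random vectors can be approximated by trigonometric polynomials whose spectra lie on opposite sides of a total-degree threshold. For problems defined by $p$ quadratic forms and a positive definite quadratic objective, the corresponding limit is the semidefinite relaxation once the number of parameters is of order $\log p$. This order is sharp.

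**Key words.** stochastic finite element, polynomial chaos, constrained optimization, duality gap, semidefinite relaxation.

**AMS subject classifications.** 65K05, 42C05, 49J45, 90C26.

## 1. Introduction.

This paper is concerned with the spectral stochastic finite element method (SFEM) [5] for the problem of minimizing $f(x,\omega)$ subject to $g(x,\omega)=0$, where $\omega$ is a random parameter. Anitescu [1] showed that the method can be posed as a single optimization problem. One minimizes the mean of $f(x(\omega),\omega)$ over polynomials $x$ of degree at most $K$, and requires $g(x(\omega),\omega)$ to be orthogonal to all such polynomials. Related formulations are used in stochastic optimization [13] and optimal power flow [10].

In [1], solvability is obtained under a small variation assumption. Convergence is obtained under the further assumption that the discrete solutions are uniformly smooth. Whether that assumption holds is left open there, as is the treatment of nonsmooth solutions. Later convergence results concern spectral inverse iteration for eigenvalue problems [7], or replace the projected constraints by a growing penalty [6]. The closest recent work is that of Venier, Gonnella, Pichi, and Rozza [18], on nonlinear equations with one parameter. They prove that some Galerkin solutions converge to a branch along which the Jacobian is definite, and they observe many other solutions that oscillate. To our knowledge, the limit of the global minima has not been identified. To identify it, one must know which oscillations the Galerkin conditions allow.

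Two restrictions are evident. The residual $g$ has mean zero, since constants are test functions. It is also uncorrelated with $x$, since $x$ is itself a test function, as in the monotonicity method of Minty [9]. Our main finding is that, for Lipschitz constraints and many parameters, *there is asymptotically no other restriction*. The quantity that governs the method is therefore

$$\phi(\omega)=\sup_{\lambda,\Lambda}\ \inf_x\ \big[f(x,\omega)+(\lambda+\Lambda x)^Tg(x,\omega)\big].$$

We test the constraints up to a degree $L=K+o(K)$, with a slowly vanishing tolerance. Under the growth and continuity assumptions of Subsection 3.2, and for countably many parameters, the optimal values converge to the mean of $\phi$ whenever $L-K\to\infty$, however slowly (Theorem 3.9). For $L=K$ the mean of $\phi$ is an asymptotic upper bound, and it is the limit if $\Lambda=0$ suffices or if the data do not depend on $\omega$. For finitely many parameters the same statements hold up to an arbitrarily small error, once their number is large (Theorem 3.8). No small variation, constraint qualification, or smoothness of the solution is required.

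A gap between the means of $\phi$ and of the true optimal value prevents the global minimizers from having any convergent subsequence. Subsection 4.1 exhibits this for an analytic problem that satisfies assumptions [A1]–[A7] of [1], with $L=K$ and zero tolerance. The smoothness hypothesis of [1] therefore cannot be derived for global minimizers. Subsection 4.2 shows that homogeneous quadratic problems need only a few parameters for the method to converge to their semidefinite relaxation.

Describing oscillations by probability laws, and realizing them by periodic functions, is the approach of compensated compactness [4, 16]. Multiplying constraints by variables to strengthen a dual bound is also classical [14, 15]. The new step is Theorem 3.4, which realizes every uncorrelated law with separated spectra. Its proof borrows a swap identity from quantum computation [8] and the Jucys–Murphy elements of the symmetric group [11].

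## 2. Background on Spectral Methods.

Let $\Omega=[-1,1]^m$, $1\le m\le\infty$, with the product topology. The coordinates $\omega_i$ are independent, with densities of Jacobi type, by which we mean

$$w_i(t)\ge c_i(1-t^2)^{a_i},\qquad c_i>0,\quad a_i\ge0 .$$

This includes the Legendre and Chebyshev weights. We write $\mathcal P_K$ for the polynomials of total degree at most $K$, and $\Pi^K$ for the orthogonal projection onto $\mathcal P_K$. If $m=\infty$, we fix any sequence $m_K\to\infty$, and at stage $K$ all trial and test polynomials depend on the first $m_K$ variables only.

For each finite $s\le m$ there are $C_s,\beta_s$ such that every polynomial $q(\omega_1,\dots,\omega_s)$ of degree at most $L$, $L\geq1$, satisfies

$$\|q\|_\infty\le C_sL^{\beta_s}\|q\|. \tag{2.1}$$

Indeed, Markov's inequality $\|\partial_iq\|_\infty\le L^2\|q\|_\infty$ gives $|q|\ge\|q\|_\infty/2$ on a cube of side $1/(2sL^2)$. The probability of that cube is bounded below by a constant times a power of $L$.

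Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized measure, and write $\omega_i=\cos\theta_i$ with $\theta\in(0,\pi)^s$. If $\Phi$ is continuous on $\Omega\times\mathbb T^s$, $Q\subset\Omega$ is measurable, and $d>0$, then

$$\lim_{K\to\infty}\big\langle 1_Q\,\Phi(\omega,K\theta/d)\big\rangle=\Big\langle 1_Q\int_{\mathbb T^s}\Phi(\omega,\theta')\,d\theta'\Big\rangle. \tag{2.2}$$

This follows from the Riemann–Lebesgue lemma, after uniform approximation of $\Phi$ by trigonometric polynomials in $\theta'$.

A *cell* of dimension $s$ is a triple $(u,h,d)$, where $d>0$ and $u:\mathbb T^s\to\mathbb R^n$, $h:\mathbb T^s\to\mathbb R^p$ are trigonometric polynomials such that

- every frequency $k$ of $u$ satisfies $|k|_1<d$;
- every frequency $k$ of $h$ satisfies $|k|_1>d$.

**Notations** We write $\langle\cdot\rangle$ for the expectation over $\Omega$, and $E$ for other expectations. The Euclidean norm is $|\cdot|$, and $|k|_1=\sum_i|k_i|$. The $L^2$ norm on any probability space is $\|\cdot\|$. For a set $A$ of characters of a finite abelian group, $P_A$ is the orthogonal projection onto their span. A statement holds for *slow* tolerances if there is a sequence $\varepsilon_K^0\to0$ such that it holds whenever $\varepsilon_K^0\le\varepsilon_K\to0$.

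## 3. Constrained Optimization Problems.

We consider

$$(O)\qquad v(\omega)=\min_{x\in\mathbb R^n}\{f(x,\omega)\ :\ g(x,\omega)=0_p\}.$$

### 3.1. SFEM formulations.

The discrete problem is

$$V(K,L,\varepsilon)=\inf\big\{\langle f(x(\omega),\omega)\rangle\ :\ x\in\mathcal P_K^n,\ \ \|\Pi^Lg(x(\omega),\omega)\|\le\varepsilon\big\}. \tag{3.1}$$

Problem (SO(K)) of [1] is the case $L=K$, $\varepsilon=0$. Throughout, $L=L(K)$ satisfies

$$L\ge K,\qquad L/K\to1 .$$

For $\lambda\in\mathbb R^p$ and $\Lambda\in\mathbb R^{p\times n}$ define

$$\mathcal L(x,\omega;\lambda,\Lambda)=f(x,\omega)+(\lambda+\Lambda x)^Tg(x,\omega),\qquad \phi(\omega)=\sup_{\lambda,\Lambda}\inf_x\mathcal L. \tag{3.2}$$

Clearly $\phi\le v$. For $r\ge0$ we also define

$$D_r=\sup\big\langle\inf_x\mathcal L(x,\omega;\lambda(\omega),\Lambda(\omega))\big\rangle,$$

where the supremum is over all polynomials $\lambda$ and all polynomials $\Lambda$ of degree at most $r$.

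### 3.2. Assumptions.

Let $\mathcal F$ be a set of pairs $(f,g)$ of functions of $x$. In [B1]–[B3], the constants $c,C>0$ are common to all members of $\mathcal F$.

**[B1]** $f(x)\ge c|x|^2-C$ and $|f(x)-f(x')|\le C(1+|x|+|x'|)\,|x-x'|$.

**[B2]** $|g(x)-g(x')|\le C|x-x'|$.

**[B3]** Some $x$ satisfies $g(x)=0$ and $f(x)\le C$.

**[B4]** The set $\mathcal F$ is compact in the norm

$$\sup_x\frac{|f(x)|}{1+|x|^2}+\sup_x\frac{|g(x)|}{1+|x|},$$

and $\omega\mapsto(f(\cdot,\omega),g(\cdot,\omega))$ is a continuous map from $\Omega$ to $\mathcal F$.

These assumptions are in force throughout Section 3. The next one is used only to remove the tolerance.

**[B5]** There are $H\in\mathbb R^{n\times p}$ and $\sigma>0$ such that $y^T\big(g(x+Hy,\omega)-g(x,\omega)\big)\ge\sigma|y|^2$ for all $x,y,\omega$.

**Discussion** If the parameters enter continuously through a fixed compact set of coefficients, one set $\mathcal F$ serves for all $m$. Assumption [B5] holds for state equations that are strongly monotone in the state. By [B1] and [B3], $-C\le\phi\le v\le C$, and (3.1) has a minimizer whenever it is feasible. Formula (3.2) also defines $\phi$ as a function on $\mathcal F$.

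### 3.3. Separation of spectra.

Let $S$ be a finite set with the uniform probability. Let $U$ be a space of real functions of mean zero on $S$, and let $U'$ be its orthogonal complement among the functions of mean zero. In the next three lemmas we assume that $U$ has a rational basis.

A *partial coloring* of a group $G=\mathbb Z_2^r$ is a nonempty set $\mathcal E\subset G$ together with a map $X:\mathcal E\to S$ whose fibers have equal size. For $\psi:S\to\mathbb R$, let $\Gamma\psi$ equal $\psi\circ X$ on $\mathcal E$ and $0$ elsewhere. The coloring is *$\delta$-separating* if some set $A$ of characters satisfies

$$\|(I-P_A)\Gamma\psi\|\le\delta\|\Gamma\psi\|\quad(\psi\in U),\qquad \|P_A\Gamma\psi\|\le\delta\|\Gamma\psi\|\quad(\psi\in U'). \tag{3.3}$$

We first encode $U$ in a family of sets. Let $\Pi_U$ be the orthogonal projection onto $U$, and choose a positive integer $q$ for which $q\Pi_U$ is an integer matrix. For a large integer $q'$, the symmetric matrix

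$$R=q\Pi_U+q\mathbf 1\mathbf 1^T+q'I$$

has nonnegative integer entries and is diagonally dominant. Form a family $(S_t)_{t\in\mathcal T}$ that contains each pair $\{a,b\}$ exactly $R_{ab}$ times, and each singleton $\{a\}$ exactly $R_{aa}-\sum_{b\ne a}R_{ab}$ times. Then $R=\sum_t1_{S_t}1_{S_t}^T$. Put

$$\mathcal I=\{(a,t):a\in S_t\},\qquad\rho=R/|\mathcal I|.$$

The matrix $\rho$ acts as $\alpha=(q+q')/|\mathcal I|$ on $U$, and as $\alpha'=q'/|\mathcal I|<\alpha$ on $U'$.

For $M\ge2$ let $Y=S\times(S\times\mathcal T)^M$, and define

$$F_\psi\big(a_0,(a_1,t_1),\dots,(a_M,t_M)\big)=\psi(a_0)\prod_{j=1}^M1_{\mathcal I}(a_j,t_j).$$

The permutations of $\{0,\dots,M\}$ act on $Y$ by permuting the $a_j$ and leaving the $t_j$ in place. Transpositions act on functions by composition. Let $\tau_j$ be the transposition $(0\ j)$, and let $J=\frac1M\sum_{j=1}^M\tau_j$. The following lemma is a form of the swap identity used in [8].

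**LEMMA 3.1.** *For every $\psi$, $\ \|JF_\psi-F_{\rho\psi}\|\le M^{-1/2}\|F_\psi\|$.*

**Proof** In $L^2(Y)=L^2(S)\otimes L^2(S\times\mathcal T)^{\otimes M}$, let $P_j$ project the $j$th factor $L^2(S\times\mathcal T)$ orthogonally onto the span of $1_{\mathcal I}$. We have

$$\tau_jF_\psi=\psi(a_j)\,1_{\mathcal I}(a_0,t_j)\prod_{i\ne j}1_{\mathcal I}(a_i,t_i),\qquad \frac1{|\mathcal I|}\sum_{(a,t)\in\mathcal I}\psi(a)\,1_{\mathcal I}(a_0,t)=(\rho\psi)(a_0).$$

Hence $P_j\tau_jF_\psi=F_{\rho\psi}$. The remainders $e_j=(I-P_j)\tau_jF_\psi$ satisfy $P_je_j=0$ and $P_ie_j=e_j$ for $i\ne j$. They are therefore mutually orthogonal, and each has norm at most $\|F_\psi\|$. Averaging over $j$ gives the claim. □

The transpositions $\tau_j$ do not commute. The next lemma nevertheless replaces $J$ by a Fourier multiplier on an abelian group.

**LEMMA 3.2.** *For every $\delta>0$ there is a $\delta$-separating partial coloring.*

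**Proof** Let $\mathcal C_0$ be the set of transpositions of $\{1,\dots,M\}$, and $\mathcal C_1$ that of $\{0,\dots,M\}$. Then

$$MJ=\sum_{\gamma\in\mathcal C_1}\gamma-\sum_{\gamma\in\mathcal C_0}\gamma. \tag{3.4}$$

Choose $\gamma_1,\dots,\gamma_N$ uniformly from $\mathcal C_0$ and $\gamma_{N+1},\dots,\gamma_{2N}$ uniformly from $\mathcal C_1$, all independently. For $b\in\mathbb Z_2^{2N}$ and $F\in L^2(Y)$, set

$$\pi_b=\gamma_1^{b_1}\cdots\gamma_{2N}^{b_{2N}},\qquad\widetilde F(b,y)=F(\pi_by).$$

The map $F\mapsto\widetilde F$ is an isometry. Let $\Delta_j$ be the operator that flips the bit $b_j$, and define

$$\mathcal D=\frac{|\mathcal C_1|}{MN}\sum_{j>N}\Delta_j-\frac{|\mathcal C_0|}{MN}\sum_{j\le N}\Delta_j .$$

Flipping $b_j$ multiplies $\pi_b$ on the left by $\gamma_j'=p_j\gamma_jp_j^{-1}$, where $p_j=\gamma_1^{b_1}\cdots\gamma_{j-1}^{b_{j-1}}$. Therefore

$$(\mathcal D\widetilde F)(b,y)=(J_bF)(\pi_by),$$

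where $J_b$ is given by the formula for $\mathcal D$ with $\gamma_j'$ in place of $\Delta_j$.

Fix $b$. Conjugation by $p_j$ permutes $\mathcal C_1$. For $j\le N$ it also permutes $\mathcal C_0$, since $p_j$ then fixes $0$. Thus, given $\gamma_1,\dots,\gamma_{j-1}$, the element $\gamma_j'$ is uniform on its class. It follows that the $\gamma_j'$ are independent. By (3.4), $EJ_b=J$, and for fixed $M$ the Hilbert–Schmidt norm satisfies $E\|J_b-J\|_{HS}^2=O(1/N)$, uniformly in $b$.

For large $N$ we can therefore fix the $\gamma_j$ so that the average of $\|J_b-J\|_{HS}^2$ over $b$ is at most $1/M$. With Lemma 3.1, this gives

$$\|\mathcal D\widetilde F_\psi-\widetilde F_{\rho\psi}\|\le2M^{-1/2}\|\widetilde F_\psi\|. \tag{3.5}$$

Identify $Y$ with any subset of some $\mathbb Z_2^{r'}$, and extend functions by zero to $G=\mathbb Z_2^{2N}\times\mathbb Z_2^{r'}$. Inequality (3.5) is preserved, since $\mathcal D$ acts only on $b$. Let $\mathcal E$ consist of the pairs $(b,y)$ with $y\in Y$ and $\pi_by\in S\times\mathcal I^M$, and let $X(b,y)$ be the coordinate $a_0$ of $\pi_by$. This is a partial coloring, with $\Gamma\psi=\widetilde F_\psi$.

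The characters of $G$ are eigenfunctions of $\mathcal D$, with real eigenvalues. Let $A$ consist of those whose eigenvalue exceeds $(\alpha+\alpha')/2$. Since $\rho=\alpha$ on $U$ and $\rho=\alpha'$ on $U'$, inequality (3.5) implies (3.3) with the constant $4M^{-1/2}/(\alpha-\alpha')$. It remains to take $M$ large. □

The set $\mathcal E$ just constructed is very small. Repetition enlarges it without increasing the error.

**LEMMA 3.3.** *In Lemma 3.2 one may require that $\mathcal E$ have probability at least $1-\delta^2$, and that $A$ exclude the trivial character.*

**Proof** Start with the coloring of Lemma 3.2, and let $e>0$ be the probability of $\mathcal E$. Color $(y_1,\dots,y_N)\in G^N$ by $X(y_j)$, where $j$ is the first index with $y_j\in\mathcal E$. This is a partial coloring on a set of probability $1-(1-e)^N$, and its operator is

$$\Gamma'\psi=\sum_{j=1}^N\Big(\prod_{i<j}1_{G\setminus\mathcal E}(y_i)\Big)(\Gamma\psi)(y_j).$$

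If $\psi$ has mean zero, so does $\Gamma\psi$. The $j$th term then involves only characters $(\chi_1,\dots,\chi_N)$ whose last nontrivial component is $\chi_j$.

Let $A'$ consist of the nontrivial characters whose last nontrivial component lies in $A$. The projection $P_{A'}$ replaces $\Gamma\psi$ by $P_A\Gamma\psi$ in each term. By orthogonality, $\|\Gamma'\psi\|^2$, $\|P_{A'}\Gamma'\psi\|^2$, and $\|(I-P_{A'})\Gamma'\psi\|^2$ equal their unprimed counterparts multiplied by the common factor $\sum_j(1-e)^{j-1}$. Thus (3.3) is preserved. Take $N$ large. □

**THEOREM 3.4.** *Let $S$ be a finite set with the uniform probability, and let $\xi:S\to\mathbb R^n$ and $\zeta:S\to\mathbb R^p$ satisfy $E\zeta=0$ and $E\zeta\xi^T=0$. For every $\eta>0$ there are an integer $s$, a measure-preserving map $X:\mathbb T^s\to S$, and a cell $(u,h,d)$ of dimension $s$ such that*

$$\|u-\xi\circ X\|+\|h-\zeta\circ X\|<\eta .$$

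**Proof** Let $U$ be spanned by the components of $\xi-E\xi$, so that the components of $\zeta$ lie in $U'$. We may assume that $U$ has a rational basis. Otherwise, replace it by a nearby rational subspace, and replace $\xi-E\xi$ and $\zeta$ by their projections onto the new $U$ and $U'$. This changes them arbitrarily little.

Take $G$, $\mathcal E$, $\Gamma$, and $A$ from Lemma 3.3. We convert membership in $A$ into a condition on the total degree. Form a list in which each $z\in G$ occurs

$$|G|+\sum_{\chi\in A}\chi(z)\ \ge1$$

times. By orthogonality of characters, the list has length $|G|^2$, and the sum of a nontrivial character $\chi$ over the list is $|G|1_A(\chi)$. The number of entries at which $\chi=-1$ is therefore

$$\ell_-=\tfrac12(|G|^2-|G|)\quad\text{if }\chi\in A,\qquad \ell_+=\tfrac12|G|^2\quad\text{if }\chi\notin A,\ \chi\ne1 .$$

Repeat the list $N$ times, obtaining $z_1,\dots,z_s$, and define

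$$\Psi:\mathbb T^s\to G,\qquad\Psi(\theta)=\sum_{j:\ \sin\theta_j<0}z_j .$$

The $z_j$ generate $G$, so $\Psi$ preserves measure. For $\chi\ne1$, the function $\chi\circ\Psi$ is a product of $\nu=N\ell_\pm$ square waves $\operatorname{sign}(\sin\theta_j)$ in distinct variables.

The squared moduli of its Fourier coefficients form a probability distribution on $\mathbb Z^s$. Under this distribution, $|k|_1$ is a sum of $\nu$ independent variables, each taking the odd positive value $i$ with probability $8/(\pi^2i^2)$. Truncate these variables at $\nu\log\nu$. This changes the sum with probability $O(1/\log\nu)$. The truncated sum has mean $(4/\pi^2+o(1))\,\nu\log\nu$ and variance $O(\nu^2\log\nu)$. By Chebyshev's inequality,

$$\frac{|k|_1}{N\log N}\longrightarrow\frac{4\ell_\pm}{\pi^2}\quad\text{in probability as }N\to\infty .$$

Set $d=2\pi^{-2}(\ell_-+\ell_+)N\log N$. Then all but $o(1)$ of the Fourier mass of $\chi\circ\Psi$ lies in $|k|_1<d$ if $\chi\in A$, and in $|k|_1>d$ for every other nontrivial $\chi$.

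Define $X$ on $\Psi^{-1}(\mathcal E)$ by composing the coloring with $\Psi$, and distribute the values of $X$ equally on the complement. Then $\|\psi\circ X-(\Gamma\psi)\circ\Psi\|\le\delta\|\psi\|$. Since $G$ does not depend on $N$, (3.3) gives the following for large $N$. If $\psi\in U$, the part of $\psi\circ X$ with $|k|_1\ge d$ has norm at most $3\delta\|\psi\|$. If $\psi\in U'$, the same bound holds for the part with $|k|_1\le d$.

Let $u$ be the part of $\xi\circ X$ with $|k|_1<d$. Let $h$ be the part of $\zeta\circ X$ with $d<|k|_1<d'$, for a large $d'$. The conclusion follows when $\delta$ is small. □

### 3.4. Convergence results.

We begin with the multipliers.

**LEMMA 3.5.** *The function $\phi$ is lower semicontinuous on $\mathcal F$. Further, let $t(x,\omega)$ be bounded and upper semicontinuous in $\omega$, uniformly in $x$. Suppose that for each $\omega$ some $(\lambda,\Lambda)$ gives $\inf_x(\mathcal L-t)>0$. Then there are polynomials $\lambda(\omega)$, $\Lambda(\omega)$ such that*

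$$\mathcal L(x,\omega;\lambda(\omega),\Lambda(\omega))\ge t(x,\omega)\qquad\text{for all }x,\omega .$$

*If $\Lambda=0$ can be used at each $\omega$, the polynomial $\Lambda$ can be taken to be zero.*

**Proof** Suppose that $\mathcal L\ge t+\delta$ at a given $\omega$. Multiply both multipliers by $1-\eta$. By [B1], for small $\eta>0$ the new Lagrangian is at least

$$\eta(c|x|^2-C)+(1-\eta)(t+\delta)\ \ge\ t+2\kappa(1+|x|^2)$$

for some $\kappa>0$. The quotient $\mathcal L/(1+|x|^2)$ is continuous in the data and the multipliers, uniformly in $x$. Hence the inequality persists for nearby data, with $\kappa$ in place of $2\kappa$. Taking a constant $t<\phi$ proves lower semicontinuity.

In general, cover $\Omega$ by finitely many such neighborhoods and combine their multipliers by a partition of unity. Since $\mathcal L$ is affine in the multipliers, we obtain continuous multipliers with $\mathcal L\ge t+\kappa'(1+|x|^2)$, $\kappa'>0$. The Stone–Weierstrass theorem replaces them by polynomials. □

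Call a cell *$\varepsilon$-good* for the pair $(f,g)$ if

$$\int_{\mathbb T^s}f(u)<\phi(f,g)+\varepsilon,\qquad\|g(u)-h\|<\varepsilon. \tag{3.6}$$

For a fixed cell these are open conditions on $(f,g)$, because $u$ is bounded and $\phi$ is lower semicontinuous.

**LEMMA 3.6.** *For every $\varepsilon>0$ there is $m_0=m_0(\mathcal F,\varepsilon)$ such that each member of $\mathcal F$ has an $\varepsilon$-good cell of dimension at most $m_0$.*

**Proof** By compactness and openness it suffices to treat one pair. We claim that $(\phi,0,0)$ belongs to the closed convex hull of

$$\{(f(x)+t,\ g(x),\ g(x)x^T)\ :\ x\in\mathbb R^n,\ t\ge0\}.$$

Otherwise, strict separation gives $a\ge0$, $\lambda$, $\Lambda$, and $\delta>0$ with

$$af(x)+(\lambda+\Lambda x)^Tg(x)\ge a\phi+\delta\qquad\text{for all }x .$$

If $a>0$, this contradicts (3.2). If $a=0$, it fails at the feasible point of [B3].

Taking convex combinations with rational weights, we obtain, for each $\eta\in(0,1)$, a function $\xi_0$ on a finite uniform probability space such that

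$$Ef(\xi_0)\le\phi+\eta,\qquad|Eg(\xi_0)|\le\eta,\qquad|Eg(\xi_0)\xi_0^T|\le\eta .$$

By [B1], $\|\xi_0\|$ is bounded independently of $\eta$. Diagonalize the covariance of $\xi_0$ and write

$$\xi_0=E\xi_0+\sum_i\sqrt{\mu_i}\,y_ie_i ,$$

where the $e_i\in\mathbb R^n$ are orthonormal, and the $y_i$ are orthonormal functions of mean zero. The covariance of $g(\xi_0)$ and $\xi_0$ is $O(\eta)$. Hence $|E[g(\xi_0)y_i]|=O(\sqrt\eta)$ whenever $\mu_i\ge\eta$. Define

$$\xi=E\xi_0+\sum_{\mu_i\ge\eta}\sqrt{\mu_i}\,y_ie_i,\qquad\zeta=g(\xi_0)-Eg(\xi_0)-\sum_{\mu_i\ge\eta}E[g(\xi_0)y_i]\,y_i .$$

Then $E\zeta=0$, $E\zeta\xi^T=0$, and $\|\xi-\xi_0\|+\|\zeta-g(\xi_0)\|=O(\sqrt\eta)$.

Theorem 3.4 now gives a cell with

$$\|u-\xi_0\circ X\|+\|h-g(\xi_0\circ X)\|=O(\sqrt\eta).$$

By [B1] and [B2], it satisfies (3.6) when $\eta$ is small. □

The next lemma transfers cells to polynomials in $\omega$. It does not use [B1]–[B4].

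**LEMMA 3.7.** *Let $f,g$ be jointly continuous, and let $\phi$ be bounded and lower semicontinuous on $\Omega$. Suppose that each $\omega$ has an $\varepsilon$-good cell of dimension at most $m$. Then*

$$\limsup_{K\to\infty}V(K,L,2\varepsilon)\le\langle\phi\rangle+2\varepsilon .$$

**Proof** By compactness and openness, $\Omega$ is, up to a null set, a finite disjoint union of open boxes $Q$, each with a cell $(u_Q,h_Q,d_Q)$ that is $\varepsilon$-good throughout $Q$. Choose a finite $s\le m$ such that all boxes and cells involve only the first $s$ variables. We regard the boxes also as subsets of $(0,\pi)^s$. Put

$$y_K=\sum_Q1_Q\,u_Q(K\theta/d_Q),\qquad r_K=\sum_Q1_Q\,h_Q(K\theta/d_Q).$$

By (2.2),

$$\lim\langle f(y_K,\omega)\rangle\le\langle\phi\rangle+\varepsilon,\qquad\lim\|g(y_K,\omega)-r_K\|\le\varepsilon. \tag{3.7}$$

We use the following consequence of integration by parts. If $\beta\in C_c^\infty((0,\pi)^s)$ and $\varrho\in\mathbb R^s$, then for every $N$ the $l$th Fourier coefficient of $\beta(\theta)e^{iK\varrho\cdot\theta}$ on $(-\pi,\pi)^s$ is

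$$O\big((1+|l-K\varrho|_1)^{-N}\big). \tag{3.8}$$

*The residual.* We claim that $\|\Pi^Lr_K\|\to0$. Each component of $r_K$ is a fixed finite sum of terms $a(\theta)e^{iK\varrho\cdot\theta}$ with $|\varrho|_1>1$. Let $w$ be the density of $\theta$. It is bounded below on compact subsets of $(0,\pi)^s$, so the functions $\beta/w$ belong to $L^2(w\,d\theta)$. They are dense there, since a function orthogonal to all of them vanishes as a distribution. It therefore suffices to treat $a=\beta/w$.

By independence, it also suffices to test against polynomials $q\in\mathcal P_L$ in the first $s$ variables, with $\|q\|=1$. As a function of $\theta$, such a $q$ has frequencies $|l|_1\le L$. By (2.1), its Fourier coefficients are $O(L^{\beta_s})$. Since $L/K\to1<|\varrho|_1$, (3.8) gives

$$\langle a\,e^{iK\varrho\cdot\theta}q\rangle=\int\beta\,e^{iK\varrho\cdot\theta}q\,d\theta\longrightarrow0,$$

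uniformly in $q$. This proves the claim.

*The trial polynomial.* Given $\eta>0$, choose $\beta_Q\in C_c^\infty(Q)$ with $0\le\beta_Q\le1$, such that $\sum_Q\beta_Q=1$ outside a set of probability at most $\eta$. Extend $z_K=\sum_Q\beta_Q\,u_Q(K\theta/d_Q)$ by zero to $(-\pi,\pi)^s$. All of its terms have $|\varrho|_1<1$. By (3.8), its Fourier sum over $|l|_1\le K$ differs from it by $o(1)$, uniformly.

Sum this trigonometric polynomial over the $2^s$ sign changes of $\theta$. The result is even in each variable, so it is a polynomial $x_K\in\mathcal P_K^n$ in $\omega$. On $(0,\pi)^s$ it equals $z_K+o(1)$, because $z_K$ vanishes on the reflected cubes.

For large $K$, the functions $x_K$ and $y_K$ are bounded independently of $K$ and $\eta$. Their difference tends to zero uniformly outside a set of probability at most $\eta$. Hence (3.7) holds for $x_K$, with upper limits and additional errors $O(\sqrt\eta)$. Taking $\eta$ small and using $\|\Pi^Lr_K\|\to0$ completes the proof. □

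**THEOREM 3.8.** *Assume [B1]–[B4].*

*(a) For every $\varepsilon>0$ there is $m_0$, depending only on $\mathcal F$ and $\varepsilon$, such that for $m_0\le m\le\infty$,*

$$\limsup_{K\to\infty}V(K,L,\varepsilon)\le\langle\phi\rangle+\varepsilon .$$

*(b) If [B5] holds, the same is true of $V(K,K,0)$, with $m_0$ depending also on $H$ and $\sigma$.*

*(c) For every $m$, if $\varepsilon_K\to0$ and $L\ge K+r$ for large $K$, then*

$$\liminf_{K\to\infty}V(K,L,\varepsilon_K)\ge D_r .$$

*Moreover, $D_r$ increases to $\langle\phi\rangle$ as $r\to\infty$.*

**Proof** Part (a) follows from Lemmas 3.6 and 3.7.

For (b), take $x\in\mathcal P_K^n$ from (a), with a tolerance $\varepsilon'\le1$. By [B5], every $y\in\mathcal P_K^p$ satisfies

$$\langle y^T\,\Pi^Kg(x+Hy,\omega)\rangle\ge\sigma\|y\|^2-\varepsilon'\|y\| .$$

By Brouwer's theorem, $\Pi^Kg(x+Hy,\omega)=0$ for some $y$ with $\|y\|\le\varepsilon'/\sigma$. By [B1], $\|x\|$ is bounded and the objective changes by $O(\varepsilon')$. Choose $\varepsilon'$ small.

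For (c), let $x_K$ be feasible points with bounded objective values, along a subsequence. Then $\|x_K\|$ is bounded. Fix polynomials $\lambda$ and $\Lambda$ with $\deg\Lambda\le r$. For large $K$, the function $\lambda+\Lambda x_K$ belongs to $\mathcal P_L^p$ and has bounded norm. Therefore

$$\langle f(x_K,\omega)\rangle=\langle\mathcal L(x_K,\omega;\lambda,\Lambda)\rangle+O(\varepsilon_K), \tag{3.9}$$

which gives the lower bound.

Clearly $D_r\le D_{r+1}\le\langle\phi\rangle$. Since $\phi$ is bounded and lower semicontinuous, there are continuous functions $t_0(\omega)<\phi(\omega)$ with $\langle\phi-t_0\rangle$ arbitrarily small. Lemma 3.5 gives $D_r\ge\langle t_0\rangle$ for large $r$. □

**THEOREM 3.9.** *Assume [B1]–[B4], $m=\infty$, and one of the following:*

*(i) $L-K\to\infty$;*

*(ii) for every $\omega$, the supremum in (3.2) is unchanged by setting $\Lambda=0$;*

*(iii) $f$ and $g$ do not depend on $\omega$.*

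*Then, for slow tolerances,*

$$\lim_{K\to\infty}V(K,L,\varepsilon_K)=\langle\phi\rangle .$$

*In particular, the limit equals $\langle v\rangle$ if and only if $\phi=v$ almost surely. In cases (ii) and (iii), if $L=K$ and [B5] holds, one may take $\varepsilon_K=0$.*

**Proof** Theorem 3.8(a) applies for every $\varepsilon$. A diagonal argument and the monotonicity of $V$ in the tolerance give the upper bound for slow tolerances. Under [B5], Theorem 3.8(b) gives it for zero tolerance.

The lower bound follows from Theorem 3.8(c). In case (i), every $r$ is admissible. In case (ii), Lemma 3.5 gives $D_0=\langle\phi\rangle$. In case (iii), constant multipliers give the same equality. □

We now turn from values to minimizers.

**COROLLARY 3.10.** *Assume [B1]–[B4], and let $x_K$ be global minimizers of (3.1) with $\varepsilon_K\to0$.*

*(a) If $\limsup V(K,L,\varepsilon_K)<\langle v\rangle$, no subsequence of $x_K$ converges in probability. This is the case, also for $L=K$, if $m=\infty$, the tolerances are slow, and $\phi<v$ with positive probability.*

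*(b) Let $m=\infty$ and $L-K\to\infty$, with slow tolerances. Suppose that there are measurable $x^*(\omega)$ and $\kappa(\omega)>0$ such that, for almost every $\omega$, some multipliers satisfy*

$$\mathcal L(x,\omega;\lambda,\Lambda)\ge v(\omega)+\kappa(\omega)|x-x^*(\omega)|^2\qquad\text{for all }x .$$

*Then $x_K\to x^*$ in probability. The function $x^*$ need not be continuous.*

**Proof** (a) Suppose that a subsequence converges in probability to $x$. The functions $g(x_K,\omega)$ are bounded in $L^2$, so along it they converge weakly to $g(x,\omega)$. This limit is orthogonal to every polynomial, and hence vanishes. Fatou's lemma then gives $\langle v\rangle\le\langle f(x,\omega)\rangle\le\limsup V$, a contradiction. The second sentence follows from Theorem 3.8(a).

(b) By Lusin's theorem there is a compact set $\Omega'$, of probability arbitrarily close to $1$, on which the hypothesis holds, $x^*$ is continuous, and $\kappa\ge\kappa_0>0$. For a continuous $t_0<\phi$, apply Lemma 3.5 to

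$$t(x,\omega)=t_0(\omega)+\kappa_01_{\Omega'}(\omega)\min\{|x-x^*(\omega)|^2,1\}.$$

By (3.9) and Theorem 3.9,

$$\limsup\ \kappa_0\big\langle1_{\Omega'}\min\{|x_K-x^*|^2,1\}\big\rangle\le\langle\phi-t_0\rangle .$$

The right-hand side can be made arbitrarily small. □

**Discussion** Some condition such as (i)–(iii) is needed in Theorem 3.9. Take Chebyshev weights, $n=p=2$, $f=(|x|-1)^2$, and $g=B(\omega_1)x$, where $B$ is the rotation by $2\arccos\omega_1$. The multipliers $\Lambda=aB$, $a\to\infty$, show that $\phi=v=1$. However, $\langle B\rangle=0$, so $x=(T_K(\omega_2),0)$ is exactly feasible for $L=K$, where $T_K$ is the Chebyshev polynomial. Its objective value is $3/2-4/\pi<1$.

## 4. Applications and Examples.

### 4.1. An Analytic Problem with the Wrong Limit.

Let $a:\Omega\to[4/3,5/3]$ be continuous, and consider

$$\min_{y,z}\ y^2+a(\omega)z^2\qquad\text{subject to}\qquad y-\frac{1-z^4}{1+z^4}=0. \tag{4.1}$$

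Assumptions [B1]–[B5] hold, with $\mathcal F$ independent of $m$. On the feasible set, with $t=z^2$, the objective equals

$$1+t\Big(a-\frac{4t}{(1+t^2)^2}\Big).$$

Since $4t/(1+t^2)^2\le3\sqrt3/4<4/3$, the unique solution is $(y,z)=(1,0)$, and $v=1$.

We compute $\phi$. The multipliers $\lambda=-a$, $\Lambda=0$ give

$$\mathcal L=\Big(y-\frac a2\Big)^2-\frac{a^2}4+a\Big(z^2+\frac{1-z^4}{1+z^4}\Big)\ \ge\ a-\frac{a^2}4 ,$$

because $2z^4/(1+z^4)\le z^2$. Conversely, let $y=a/2$, and let $z$ equal $0$ with probability $a/2$ and $\pm1$ with equal probabilities otherwise. The residual has mean zero and is uncorrelated with $(y,z)$. Hence the mean of every Lagrangian (3.2) equals the mean objective, which is $a-a^2/4$.

Thus $\phi=a-a^2/4\le35/36$, and condition (ii) holds. For $m=\infty$, Theorem 3.9 gives

$$\lim_{K\to\infty}V(K,K,0)=\langle a-a^2/4\rangle<1 .$$

For $a\equiv3/2$ the limit is $15/16$.

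For every sufficiently large finite $m$, Theorem 3.8(b) and Corollary 3.10(a) show that the global minimizers of (SO(K)) have no subsequence converging in probability. When $a$ is smooth, (4.1) satisfies [A1]–[A7] of [1], with small variation constant zero. The coefficient bounds assumed in [1, Theorem 3.10] would produce a uniformly convergent subsequence, so they fail for these minimizers.

### 4.2. Homogeneous Quadratic Problems.

The eigenvalue problem of [1] belongs to the class

$$\min_x\ x^TA_0(\omega)x\qquad\text{subject to}\qquad x^TA_i(\omega)x=b_i(\omega),\quad i=1,\dots,p. \tag{4.2}$$

We assume that the data are continuous, the matrices are symmetric, $A_0(\omega)$ is positive definite, and the problems are feasible with bounded optimal values. Assumption [B2] does not hold here, but good cells can be written down directly. The semidefinite relaxation [15] has the value

$$v_{\rm sdp}(\omega)=\min\{\operatorname{tr}A_0Z\ :\ \operatorname{tr}A_iZ=b_i,\ i=1,\dots,p,\ \ Z\succeq0\}.$$

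**THEOREM 4.1.** *Suppose that $p<(2m+1)(m+1)$ or $m\ge8\lceil\log_2p\rceil$. Then, for slow tolerances, problem (4.2) satisfies*

$$\lim_{K\to\infty}V(K,L,\varepsilon_K)=\langle v_{\rm sdp}\rangle .$$

*In particular, this holds for $L=K$.*

**Proof** Averaging $\mathcal L$ over $x$ and $-x$ shows that $\Lambda=0$ suffices in (3.2). Thus $\phi$ is the value of the dual semidefinite program. That program is strictly feasible because $A_0\succ0$, so $\phi=v_{\rm sdp}$ by strong duality [17].

For $\Lambda=0$, the quotient $\mathcal L/(1+|x|^2)$ is continuous in $(\omega,\lambda)$, uniformly in $x$. The proofs of Lemma 3.5 and Theorem 3.8(c) therefore apply. They show that $\phi$ is lower semicontinuous and that $\liminf V\ge\langle\phi\rangle$.

For the upper bound, fix $\omega$. The optimal set of the relaxation is a compact face of its feasible set, so it contains an extreme point $Z$. Every extreme point has a rank $r$ with $r(r+1)/2\le p$ [2, 12]. Write $Z=\sum_{j\le r}z_jz_j^T$.

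Suppose that $\mathcal K$ is a set of at least $r/2$ vectors with entries in $\{0,1\}$, such that $|k|_1=\ell\ge1$ and $|k-k'|_1>\ell$ for distinct $k,k'\in\mathcal K$. Choose $r$ distinct functions $e_j$ among $\sqrt2\cos(k\cdot\theta)$ and $\sqrt2\sin(k\cdot\theta)$, $k\in\mathcal K$, and set $u=\sum_jz_je_j$. Every frequency of $uu^T-Z$ has $|\cdot|_1\ge\ell+1$. Hence $(u,g(u),\ell+\frac12)$ is a cell, and $\int f(u)=\phi$. It is $\varepsilon$-good for every $\varepsilon$, so Lemma 3.7 gives the upper bound.

It remains to find $\mathcal K$. If $p<(2m+1)(m+1)$, then $r\le2m$, and unit vectors suffice.

Otherwise let $\ell=\lceil\log_2p\rceil$. At most $2^\ell8^{\ell/2}$ words in $\{1,\dots,8\}^\ell$ agree with a given word in at least $\ell/2$ positions. Greedy selection, as in the Gilbert–Varshamov bound, yields at least $2^{\ell/2}\ge\sqrt p\ge r/2$ words that differ pairwise in more than $\ell/2$ positions. Encoding each letter by a unit vector of $\mathbb Z^8$ gives the required set in $\mathbb Z^{8\ell}$. □

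**Note** For constant data, Chebyshev weights, and $m\ge r$, neither a limit nor a tolerance is needed. The polynomial $x=\sqrt2\sum_jz_jT_K(\omega_j)$ is exactly feasible, and $\langle xx^T\rangle$ is feasible for the relaxation whenever $x$ is feasible. Hence $V(K,K,0)=v_{\rm sdp}$ for every $K\ge1$. The spectral coefficients act as the columns of a Burer–Monteiro factorization [3].

For the eigenvalue problem the relaxation is exact, even at eigenvalue crossings. By contrast, minimizing $|x|^2+(x_1+x_2+x_3)^2$ subject to $x_1^2=x_2^2=x_3^2=1$ gives $v=4$ and $v_{\rm sdp}=3$. Theorem 4.1 applies to this problem with a single parameter.

The logarithmic order in Theorem 4.1 cannot be improved.

**THEOREM 4.2.** *For Chebyshev weights and every finite $m$, there is a problem (4.2) with $p\le2\cdot9^m$ such that $\liminf V(K,K,\varepsilon_K)>\langle v_{\rm sdp}\rangle$ whenever $\varepsilon_K\to0$.*

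**Proof** Let $N=3^m+1$. With $x\in\mathbb R^N$ and scalars $y_{ij},z_{ij}$, $i\le j$, minimize $|x|^2+2|y|^2+2|z|^2$ subject to

$$g_{ij}=x_ix_j+y_{ij}^2-z_{ij}^2-\delta_{ij}=0 .$$

The objective is at least $N+|y|^2+|z|^2+\sum_ig_{ii}$. The relaxation attains the value $N$, with the identity matrix in the $x$ block and zeros elsewhere. Thus $v_{\rm sdp}=N$. If the assertion fails, then $\langle|y|^2+|z|^2\rangle\to0$ along a sequence of feasible points of (3.1) with $K\to\infty$.

Let $\Xi$ be the symmetric matrix with entries $y_{ij}^2-z_{ij}^2-\Pi^Kg_{ij}$, so that $\langle|\Xi|\rangle\to0$. Put $k=\lfloor K/2\rfloor$, and let $\mathcal N$ be the kernel of the map $q\mapsto q^Tx$ from $\mathcal P_k^N$ to $\mathcal P_{K+k}$. Then

$$\dim\mathcal N\ge N\dim\mathcal P_k-\dim\mathcal P_{K+k}=(1+o(1))\dim\mathcal P_k .$$

For $q\in\mathcal N$ we have $q_iq_j\in\mathcal P_K$, and therefore

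$$\|q\|^2=\langle q^T(I-xx^T)q\rangle=\langle q^T\Xi q\rangle .$$

Sum this identity over an orthonormal basis of $\mathcal N$. The squares of the normalized tensor Chebyshev polynomials are at most $2^m$, so $\sum_q|q(\omega)|^2\le N2^m\dim\mathcal P_k$. It follows that

$$\dim\mathcal N\le N2^m\langle|\Xi|\rangle\dim\mathcal P_k=o(\dim\mathcal P_k),$$

a contradiction. □

## 5. Conclusions.

For Lipschitz constraints and many parameters, Galerkin projection up to degree $K+o(K)$ asymptotically enforces no more than two conditions: the residual has mean zero, and it is uncorrelated with the unknown. Under the hypotheses of Theorem 3.9, the global minima converge to the corresponding dual value, so their correctness is decided by a duality gap of the original finite-dimensional problems. For the quadratic problems (4.2), the limit is the semidefinite relaxation, and logarithmically many parameters suffice.

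These results concern global minima. They do not exclude local minimizers that converge to the true solution, and problem (4.1) has the true solution as a feasible point for every $K$.

Several questions remain. The number $m_0$ produced by Theorem 3.4 is very large, and we give no rate for the tolerances. For $L=K$ we have, in general, only the bounds $D_0$ and $\langle\phi\rangle$. Gaussian parameters, and constraints of superlinear growth other than (4.2), are not covered.
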